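\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\GN}{\mathrm{GN}}
\newcommand{\VI}{\mathrm{VI}}

\begin{document}

\begin{center}
{\large\bf Hyperparameters Close to One and Large Batch Sizes\\ Make Adam Converge at Every Constant Learning Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Nonconvex convergence theorems for Adam reach high precision by making the learning rate small. We prove that the momentum hyperparameters can do this job instead. Fix any learning rate, however large, and let $\beta_1\le\beta_2$ tend to one at comparable rates. On a dissipative nonconvex loss with Lipschitz gradient and Hessian, the mean squared gradient norm over $K$ steps of unmodified Adam with batch size $b$ is
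\[
\widetilde{O}\left(\frac{1}{(1-\beta_1)K}+\frac{\sigma}{\sqrt b}+\sqrt{1-\beta_1}\right).
\]
The noise need only have variance at most $\sigma^2$. Neither gradients nor iterates are assumed bounded, and Adam's stabilizing constant enters only through logarithms. We construct periodic orbits showing that the exponent $1/2$ of $1-\beta_1$ is optimal over initial states and that a Lipschitz gradient alone does not suffice. Without bias correction, a finite-horizon guarantee holds for every coercive $C^2$ loss. Finally, on strongly convex losses with Gaussian noise, the batch size that minimizes the true stochastic first-order oracle complexity at precision $\epsilon$ is $\Omega(\epsilon^{-3/2})$ for Adam and $O(\epsilon^{-1})$ for stochastic gradient descent.

\section{Introduction}
\subsection{Background}
Adam \cite{adam} has a learning rate $\alpha$, two averaging hyperparameters $\beta_1$ and $\beta_2$, and a stabilizing constant $\delta$, typically $10^{-8}$. It can diverge \cite{reddi}, but there is now a substantial convergence theory for Adam and its close variants on nonconvex losses \cite{defossez,zhang22,li,wang23,ahn,zhang26,liu}. Several of these results take $\beta_1$ and $\beta_2$ close to one, as practitioners do.

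These results also require the learning rate to decay, or to shrink with the target precision. An alternative is to keep $\alpha$ below a multiple of $\delta/L$, where $L$ is the Lipschitz constant of the gradient \cite{zaheer}. For any other fixed $\alpha$, the bounds retain a positive term, which often grows as $\beta_1\to1$. For example, \cite[Theorem 1]{liu} has a term proportional to $\alpha^2/(1-\beta_1)^2$ when $\beta_1=\beta_2$. The recent bound for RMSProp in \cite{dj} is uniform in $\delta$ and $\beta_2$ and has a term proportional to the learning rate.

Some residual error is unavoidable. With all parameters fixed, stochastic Adam generally does not converge \cite{dgj}. Even with exact gradients it has limit cycles \cite{bock}, and on neural networks it operates at the edge of stability \cite{cohen} (see also \cite{regis,fong}). The linear stability threshold in \cite{cohen} increases with $\beta_1$, but it concerns a quadratic loss and a frozen preconditioner.

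The batch size also affects the residual error. Experiments show that increasing it gives diminishing returns beyond a critical value, which is larger for momentum methods and Adam than for stochastic gradient descent (SGD) \cite{shallue,zhang19}. The role of momentum in this trade-off is analyzed in \cite{morwani,wang26}.

\subsection{Motivation}
\subsubsection{Constant learning rate and hyperparameters close to one}
Iiduka \cite{iiduka} argued that theory should treat Adam as it is used: with a constant learning rate chosen without knowledge of $L$, hyperparameters close to one, and a large batch. That paper bounds a variational inequality (VI) measure by $C_1/K+C_2/b+C_3$.

However, the bound cannot certify high precision. If $G$ bounds the gradients and $D$ bounds the distance from the iterates to a reference point, then $C_3>2GD$ for Adam, whereas the VI measure is always at most $GD$. Moreover, $C_3$ contains a multiple of $\alpha/(1-\beta_1)$. The question behind \cite{iiduka} therefore remains:
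\begin{quote}
\emph{With the learning rate held fixed, does the error of Adam tend to zero as $\beta_1,\beta_2\to1$ and $b\to\infty$?}
\end{quote}
This is not a small-step limit. Under a persistent gradient, Adam moves by about $\alpha$ per step for every $\beta_1$. Increasing $\beta_1$ also weakens the friction that damps its oscillations.

\subsubsection{Critical batch size}
In \cite{iiduka}, the critical batch size is the minimizer of the stochastic first-order oracle (SFO) complexity $Kb$, and it is predicted to be larger for Adam than for SGD. The number of steps $K$ is computed there from an upper bound. Comparing the true minimizers requires a lower bound for Adam.

\subsection{Contribution}
Table \ref{tab} summarizes our results. Here, $\GN(K)$ is the expected squared gradient norm averaged over $K$ steps, and $\widetilde O$ hides powers of $\log(e/((1-\beta_1)\delta))$.

\begin{table}[ht]
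\caption{Adam with an arbitrary constant learning rate}\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
Quantity & Result & Theorem\\
\midrule
$\GN(K)$ and VI, Lipschitz Hessian & $\widetilde O\big(\frac1{(1-\beta_1)K}+\frac{\sigma}{\sqrt b}+\sqrt{1-\beta_1}\big)$ & \ref{thm:main}\\[3pt]
Worst periodic orbit, Lipschitz Hessian & $\Omega(\sqrt{1-\beta_1})$ & \ref{thm:sharp}(i)\\[3pt]
Worst periodic orbit, Lipschitz gradient only & $\Omega(1)$ & \ref{thm:sharp}(ii)\\[3pt]
Critical batch size, strongly convex, Gaussian noise & $\Omega(\epsilon^{-3/2})$; SGD has $O(\epsilon^{-1})$ & \ref{thm:batch}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Hyperparameters close to one replace a small learning rate}
The answer to the question above is yes, for every $\alpha>0$. To our knowledge, this is the first bound for Adam on a general nonconvex class that tends to zero with no restriction on the learning rate. The dependence on $\beta_1$ is sharp up to logarithms. Continuity of the Hessian is essential, which explains why analyses based only on a Lipschitz gradient do not detect this benefit of momentum. The main new estimate says that Adam's steps have typical length $\sqrt{1-\beta_1}$ whenever its iterates stay in a bounded region, whatever gradients it receives.

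\subsubsection{Critical batch size}
Each Adam update contracts volume in the space of iterates and moment estimates by exactly $(\beta_1\beta_2)^d$. This limits the rate at which Adam can remove the entropy supplied by gradient noise. We deduce a polynomial separation between the true critical batch sizes of Adam and SGD.

\section{Nonconvex Optimization and Deep Learning Optimizers}
\subsection{Nonconvex optimization}
We seek stationary points of $f\colon\R^d\to\R$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Products, quotients, roots, and inequalities of vectors are coordinatewise, and $x^+:=\max\{x,0\}$. We use two performance measures, the second of which is the one in \cite{iiduka}:
\[
\GN(K):=\frac1K\sum_{k=1}^K\E\|\nabla f(\theta_k)\|^2,\qquad
\VI(K,\theta):=\frac1K\sum_{k=1}^K\E\big[\nabla f(\theta_k)^\top(\theta_k-\theta)\big].
\]

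\subsection{Deep learning optimizers}
\subsubsection{Conditions}
\begin{enumerate}
\item[(C1)] At every $\theta$, the oracle returns $\mathsf G_\xi(\theta)$ with $\E_\xi\mathsf G_\xi(\theta)=\nabla f(\theta)$ and $\E_\xi\|\mathsf G_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
\item[(C2)] Step $k$ uses $b$ independent samples $\xi_{k,1},\dots,\xi_{k,b}$, which are independent of the past.
\end{enumerate}

\subsubsection{Adam}
\begin{algorithm}[ht]
\caption{Adam \cite{adam}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\R^d$, $\alpha>0$, $b\ge1$, $\beta_1$, $\beta_2$, $\delta$, and $m_{-1}=v_{-1}=0$
\FOR{$k=0,1,\dots$}
\STATE $g_k:=b^{-1}\sum_{i=1}^b\mathsf G_{\xi_{k,i}}(\theta_k)$
\STATE $m_k:=\beta_1m_{k-1}+(1-\beta_1)g_k$, \quad $v_k:=\beta_2v_{k-1}+(1-\beta_2)g_k^2$
\STATE $\hat m_k:=m_k/(1-\beta_1^{k+1})$, \quad $\hat v_k:=v_k/(1-\beta_2^{k+1})$
\STATE $\theta_{k+1}:=\theta_k-\alpha\,\hat m_k/(\sqrt{\hat v_k}+\delta)$
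\ENDFOR
\end{algorithmic}
\end{algorithm}
We fix $\kappa\ge1$ and consider Algorithm \ref{alg} with
\begin{equation}\label{hyper}
\tfrac12\le\beta_1\le\beta_2<1,\qquad 1-\beta_1\le\kappa(1-\beta_2),\qquad 0<\delta\le1 .
\end{equation}
The choice $\beta_1=\beta_2$ has $\kappa=1$, and the default $(0.9,0.999)$ has $\kappa=100$.

\emph{Uncorrected Adam} sets $\hat m_k=m_k$ and $\hat v_k=v_k$. It is the limit of the update rule as $k\to\infty$. We allow it to start from any \emph{admissible state}, meaning $m_{-1}^2\le\kappa v_{-1}$ and $\|v_{-1}\|_1\le R$, with $R$ as in (A2) below.

\subsubsection{Assumptions}
\begin{enumerate}
\item[(A1)] $f\in C^2(\R^d)$ and $\|\nabla^2f(\theta)\|\le L$ for all $\theta$.
\item[(A2)] For some $\mu,R>0$, we have $\nabla f(\theta)^\top\theta\ge\mu\|\theta\|^2-R$ for all $\theta$, and $\|\theta_0\|^2\le R$.
\end{enumerate}
Assumption (A2) is the usual dissipativity condition \cite{raginsky}. It holds for any Lipschitz loss plus an $\ell_2$ regularizer. Define
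\[
\omega(t):=\sup\big\{\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\colon\|\theta-\theta'\|\le t\big\}\le2L .
\]
Some statements also assume a Lipschitz Hessian, with $L$ enlarged if necessary:
\begin{enumerate}
\item[(A3)] $\omega(t)\le Lt$ for all $t\ge0$.
\end{enumerate}

\section{Our Results}
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\alpha,\kappa,d,L,\mu,R,\sigma$ and may change from line to line. They never depend on $\beta_1,\beta_2,\delta,b,K$, or $\epsilon$. Put
\[
\ell:=\log\frac e\delta,\qquad \ell_*:=\log\frac{e}{(1-\beta_1)\delta}.
\]
All proofs are in Appendix \ref{app}.

\begin{thm}\label{thm:main}
Let $\alpha>0$ be arbitrary, and assume (C1), (C2), (A1), (A2), and \eqref{hyper}. For $b,K\ge1$, let
\[
B:=\frac{\ell_*^6}{(1-\beta_1)K}+\ell^6\left(\frac{\sigma}{\sqrt b}+\sqrt{1-\beta_1}+\omega\big(\sqrt{1-\beta_1}\big)\right).
\]

{\em (i) [General upper bound]} Adam satisfies $\GN(K)\le C(B+B^{2/3})$ and, for all $\theta$, $\VI(K,\theta)\le C(1+\|\theta\|)B$.

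{\em (ii) [Lipschitz Hessian]} Under (A3), Adam satisfies
\[
\GN(K)\le\frac{C\ell_*^6}{(1-\beta_1)K}+\frac{C\ell^6\sigma}{\sqrt b}+C\ell^6\sqrt{1-\beta_1}.
\]

{\em (iii) [Arbitrary initial state]} For uncorrected Adam started from any admissible state, the bounds in (i) and (ii) hold after taking $\limsup_{K\to\infty}$ on both sides.
\end{thm}

The global assumptions can be dropped on a finite horizon. The next theorem applies, for example, to the $\ell_2$-regularized empirical risk of any network with $C^2$ activations and a nonnegative $C^2$ loss.

\begin{thm}\label{thm:local}
Let $f\in C^2(\R^d)$ satisfy $f(\theta)\to\infty$ as $\|\theta\|\to\infty$. Assume (C2) and an unbiased oracle whose variance is bounded on bounded sets. Fix $\alpha>0$, $\kappa$, $\theta_0$, and $\epsilon\in(0,1)$. There exist $n_0,\tau_*>0$ and a function $\tilde\omega$ with $\tilde\omega(0+)=0$ such that the following holds. If \eqref{hyper} holds and
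\[
\ell^6\big(b^{-1/2}+\sqrt{1-\beta_1}+\tilde\omega(\sqrt{1-\beta_1})\big)\le\tau_*,
\]
then uncorrected Adam with $m_{-1}=v_{-1}=0$ and $K=\lceil n_0\ell^2\rceil\lceil(1-\beta_1)^{-1}\rceil$ satisfies $K^{-1}\sum_{k=1}^K\|\nabla f(\theta_k)\|^2\le\epsilon$ with probability at least $1-\epsilon$.
\end{thm}

\subsection{Advantage of hyperparameters close to one}
If the Hessian is uniformly continuous, Theorem \ref{thm:main} shows that the long-run error tends to zero as $\beta_1,\beta_2\to1$ and $b\to\infty$. The dependence on $\delta$ is logarithmic, so the theorem covers $\delta\ll\alpha(1-\beta_1)$. In that regime nondegenerate minimizers are linearly unstable, and the loss need not decrease from one step to the next.

The mechanism is as follows. Write $a=1-\beta_1$ and view Adam as a particle that loses a fraction $a$ of its kinetic energy per step. Normalization keeps its typical acceleration at $O(a)$. A particle with this acceleration can stay in a bounded region only if its typical speed is $O(\sqrt a)$. Discretization creates energy through the error of the trapezoidal rule, which at this speed is $O(a\,\omega(\sqrt a))$ per step. Friction thus wins until the kinetic energy is of order $\omega(\sqrt a)$. The proof must also control the changing preconditioner, its correlation with the noise, and the size of the region.

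The next theorem shows that this balance is attained.

\begin{thm}\label{thm:sharp}
For every $\alpha>0$ and $\kappa\ge1$, there exist $L,\mu,R,c>0$ and $\bar\beta<1$ with the following property. Suppose that \eqref{hyper} holds, $\beta_1\ge\bar\beta$, $\delta\le1-\beta_1$, and gradients are exact.

{\em (i) [Sharpness]} There exist $f\in C^\infty(\R^3)$ and $\theta_0$ satisfying (A1)--(A3), and an admissible state, such that uncorrected Adam is periodic and, for all $\theta$,
\[
\lim_{K\to\infty}\GN(K)\ge\tfrac12\sqrt{1-\beta_1},\qquad\lim_{K\to\infty}\VI(K,\theta)\ge c\sqrt{1-\beta_1}.
\]

{\em (ii) [A Lipschitz gradient is not enough]} There exist $f\in C^\infty(\R^2)$ and $\theta_0$ satisfying (A1) and (A2), and an admissible state, such that uncorrected Adam has $\|\nabla f(\theta_k)\|=1$ for all $k$.
\end{thm}

Part (i) matches Theorem \ref{thm:main}(iii) up to a constant and the factor $\ell^6$. These orbits start from nonzero moment estimates, and we do not claim that they are reached from $m_{-1}=v_{-1}=0$.

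Several tools in the proofs have precedents. An energy for continuous-time Adam appears in \cite{barakat}. The trapezoidal estimate was used for a restarted heavy-ball method in \cite{marumo}, and logarithmic bounds on sums of normalized gradients are standard \cite{defossez}. Our bound on the steps adapts the proof of the Gagliardo--Nirenberg inequality $\|x'\|_4^2\le3\|x\|_\infty\|x''\|_2$ \cite{nirenberg}. Identity \eqref{virial}, which ties the VI measure to kinetic energy, is a virial identity of the kind in \cite{yaida}. Theorem \ref{thm:sharp}(ii) is an analogue for Adam of the heavy-ball cycles in \cite{goujaud}. A priori bounds for Adam on strongly convex problems are given in \cite{ddj}.

\subsection{Critical batch size}
Fix $\epsilon\in(0,1]$ and all parameters other than $b$. Let $K(b)$ be the least $K_0\ge1$ such that $\GN(K)\le\epsilon$ for all $K\ge K_0$, with $K(b)=\infty$ if there is none. A \emph{critical batch size} is a minimizer of $K(b)b$ with finite value. We denote it by $b^\star_{\rm A}$ for Adam and by $b^\star_{\rm S}$ for SGD, whose update is $\theta_{k+1}=\theta_k-\alpha g_k$.

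\begin{thm}\label{thm:batch}
Assume (C1), (C2), (A1)--(A3), and \eqref{hyper}, and let $\alpha>0$.

{\em (i) [Existence]} If $\ell^6\sqrt{1-\beta_1}\le c\epsilon$, then Adam has $K(b)\le C\ell_*^6/((1-\beta_1)\epsilon)$ for all $b\ge C\ell^{12}\epsilon^{-2}$. In particular, $b^\star_{\rm A}$ exists.

Suppose further that $f$ is $\mu$-strongly convex with minimizer $\theta^\star\ne\theta_0$, and that $\mathsf G_\xi(\theta)=\nabla f(\theta)+\xi$ with $\xi\sim N(0,\sigma^2I/d)$ and $\sigma>0$.

{\em (ii) [Adam]} If $\epsilon\le c$ and $\delta\le\sqrt\epsilon$, then Adam has $K(b)=\infty$ for all $b<c\epsilon^{-3/2}$. Hence, $b^\star_{\rm A}\ge c\epsilon^{-3/2}$ whenever it exists.

{\em (iii) [SGD]} If $\alpha<1/L$, then $b^\star_{\rm S}$ exists and is $O(\epsilon^{-1})$ as $\epsilon\to0$.
\end{thm}

In this setting, $b^\star_{\rm A}/b^\star_{\rm S}=\Omega(\epsilon^{-1/2})$, which proves the ordering of these two methods predicted in \cite{iiduka}. The reason is that Adam at a fixed learning rate needs the larger batch. The theorem does not say that Adam uses fewer samples than SGD.

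\section{Conclusion and Future Work}
Hyperparameters close to one and a large batch make the long-run error of Adam arbitrarily small at every constant learning rate. With a Lipschitz Hessian and exact gradients, the worst-case error over initial states has order $\sqrt{1-\beta_1}$, up to logarithms.

Three questions remain. First, the dependence on $b$ is not settled: batches of size $\widetilde O(\epsilon^{-2})$ suffice, while $\Omega(\epsilon^{-3/2})$ can be necessary. Second, our step count $\widetilde O(\epsilon^{-3})$ is larger than what a tuned learning rate achieves, and we have not optimized the dependence on $\alpha$, $\kappa$, or $d$. Third, we do not know whether the orbits of Theorem \ref{thm:sharp} can be reached from the standard initialization.

\appendix
\section{Appendix}\label{app}
Write
\[
a:=1-\beta_1,\quad F_k:=\nabla f(\theta_k),\quad \zeta_k:=g_k-F_k,\quad s_k:=\theta_{k+1}-\theta_k,\quad\sigma_b:=\sigma/\sqrt b .
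\]
Given the past, $\zeta_k$ has mean zero and second moment at most $\sigma_b^2$. By (A2), $f$ is coercive and has a minimizer of norm at most $\sqrt{R/\mu}$. We normalize $\min f=0$. Then (A1) and (A2) give
\begin{equation}\label{growth}
\|\nabla f(\theta)\|^2\le2Lf(\theta)\le C(1+\|\theta\|^2),\qquad\|\theta\|\le C(1+\|\nabla f(\theta)\|).
\end{equation}

We treat both versions of Adam together. Let $z_k:=1-\beta_1^{k+1}$ for Adam and $z_k:=1$ for uncorrected Adam, and define
\[
h_k:=z_k(\sqrt{\hat v_k}+\delta),\qquad\gamma_k:=\frac a{z_k}\le1,\qquad q_k:=\frac{\alpha ag_k}{h_k},\qquad r_k:=\frac{\beta_1h_{k-1}}{h_k}\quad(k\ge1).
\]
Then $s_k=-\alpha m_k/h_k$, and
\begin{equation}\label{rec}
s_k=r_ks_{k-1}-q_k\qquad(k\ge1).
\end{equation}
The \emph{kinetic energy} $T_k$ satisfies
\begin{equation}\label{kin}
T_k:=-\frac{m_k^\top s_k}{2a}=\frac1{2\alpha a}\sum_{i=1}^dh_{k,i}s_{k,i}^2,\qquad\|m_k\|^2\le\frac{2a}{\alpha}T_k\|h_k\|_\infty .
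\end{equation}
For $V_k(\theta):=m_k^\top(\theta_{k+1}-\theta)$, the relation $ag_k=m_k-\beta_1m_{k-1}$ gives
\begin{equation}\label{virial}
a\,g_k^\top(\theta_k-\theta)=2aT_k+V_k(\theta)-\beta_1V_{k-1}(\theta).
\end{equation}

\subsection{Lemmas}
The hypotheses of Theorem \ref{thm:main} hold throughout this subsection.

\begin{lem}\label{lem:step}
In each coordinate and for all $k\ge0$,
\[
\sqrt{z_kv_k}+z_k\delta\le h_k\le\sqrt{\kappa v_k}+\delta,\quad m_k^2\le\kappa z_kv_k,\quad|s_k|\le C,\quad q_k^2\le C\gamma_k .
\]
For $k\ge1$, we have $0<r_k\le1$, and $r_k<1/8$ implies $|g_k|\le2|g_k-g_{k-1}|$.
\end{lem}

\begin{proof}
For Adam, $z_k/\kappa\le1-\beta_2^{k+1}\le z_k$, because $(1-\beta^{k+1})/(1-\beta)$ is nondecreasing in $\beta$. This gives the bounds on $h_k$. By the Cauchy--Schwarz inequality, $m_k^2\le z_ka\sum_{l\le k}\beta_1^{k-l}g_l^2\le\kappa z_kv_k$. For uncorrected Adam, the bounds on $h_k$ are immediate, and $m_k^2\le\beta_1m_{k-1}^2+ag_k^2\le\kappa v_k$ by induction. The bounds on $s_k$ and $q_k$ follow, using $ag_k^2\le\kappa v_k$.

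Let $\pi_k(\beta):=1-(1+\beta+\dots+\beta^k)^{-1}$ for Adam and $\pi_k(\beta):=\beta$ for uncorrected Adam. For $k\ge1$,
\[
r_k=\pi_k(\beta_1)\frac{\sqrt{\hat v_{k-1}}+\delta}{\sqrt{\hat v_k}+\delta},\qquad\hat v_k\ge\pi_k(\beta_2)\hat v_{k-1},\qquad\tfrac13\le\pi_k(\beta_1)\le\pi_k(\beta_2)\le1 .
\]
Hence, $r_k\le1$. If $|g_k|\le2|g_{k-1}|$, then $v_k\le5v_{k-1}$, so $\hat v_k\le5\hat v_{k-1}$ and $r_k\ge1/(3\sqrt5)>1/8$. Thus, $r_k<1/8$ forces $|g_{k-1}|<|g_k|/2$, which proves the last claim.
\end{proof}

We divide time into windows of length $W:=\lceil1/a\rceil$. For $j\ge0$, let
\[
I_j:=\{jW+1,\dots,(j+1)W\},\quad\bar I_j:=I_j\cup\{jW\},\quad J_j:=I_{j-1}\cup I_j,\quad\bar J_j:=\bar I_{j-1}\cup\bar I_j,
\]
where $I_{-1}=\bar I_{-1}=\emptyset$. Bias correction makes the first two windows special. We put $(a_j,\ell_j):=(1,\ell_*)$ for $j\le1$ and $(a_j,\ell_j):=(a,\ell)$ for $j\ge2$, and define
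\begin{gather*}
D_j^2:=1+\max_{k\in\bar J_j}\big(\|\theta_k\|^2+\|v_k\|_1+T_k\big),\qquad\Lambda_j:=\ell_j+\log D_j,\\
\tau_j:=\sigma_b+\sqrt{a_j}+\omega(\sqrt{a_j})\le C .
\end{gather*}
The steps are bounded and the noise has finite variance, so $\E D_j^2<\infty$. Since $z_k\ge\frac12\min\{1,a(k+1)\}$,
\begin{equation}\label{gam}
\max_{k\in\bar J_j}\gamma_k\le2a_j,\qquad\sum_{k\in\bar J_j}\gamma_k\le C\ell_j .
\end{equation}

The next lemma holds for every sequence of gradients. For $j\ge2$, it says that the mean of $\|s_k\|^4$ over a window is $O(a^2D_j^2\Lambda_j)$.

\begin{lem}[Short steps]\label{lem:short}
For all $j\ge0$,
\begin{gather}
\sum_{k\in J_j}\big(\|1-r_k\|_1+\|q_k\|^2/\gamma_k\big)\le C\Lambda_j,\label{logs}\\
\sum_{k\in\bar I_j}\|s_k\|^2\le CD_j\Lambda_j,\qquad\sum_{k\in\bar I_j}\|s_k\|^4\le Ca_jD_j^2\Lambda_j.\label{short}
\end{gather}
\end{lem}

\begin{proof}
Fix a coordinate. Let $z:=\min_{k\in\bar J_j}z_k$ and $\tilde v_k:=v_k+z\delta^2$. For $k\in J_j$, we have $h_k^2\ge z_k\tilde v_k$ and $(1-\beta_2)g_k^2\le\tilde v_k-\beta_2\tilde v_{k-1}$. The inequality $1-x\le\log(1/x)$ gives
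\[
1-r_k\le\log\frac{h_k}{\beta_1h_{k-1}},\qquad\frac{q_k^2}{\gamma_k}\le\alpha^2\kappa\log\frac{\tilde v_k}{\beta_2\tilde v_{k-1}} .
\]
Both right-hand sides telescope. On $\bar J_j$, we have $z\delta\le h_k\le CD_j$ and $z\delta^2\le\tilde v_k\le CD_j^2$. Also, $W\log(1/\beta_1)\le C$, $z\ge a$, and $z\ge1/2$ when $j\ge2$. This proves \eqref{logs}. With \eqref{gam}, it yields
\begin{equation}\label{kick}
\sum_{k\in J_j}|q_k|\le C\Lambda_j,\qquad\sum_{k\in J_j}q_k^2\le Ca_j\Lambda_j .
\end{equation}

Let $u_k:=s_k^+$. There is $k_0\in\bar J_j$ with $k_0\le jW$ and
\begin{equation}\label{start}
u_{k_0}\le C,\qquad u_{k_0}^3\le Ca_jD_j .
\end{equation}
For $j=0$, take $k_0=0$. For $j\ge1$, the sum of $s_k$ over $I_{j-1}$ is at most $CD_j$, so some $k_0\in I_{j-1}$ has $s_{k_0}\le CaD_j$.

Put $N:=(j+1)W$ and $y_k:=\max_{k_0\le l\le N+1}\theta_l-\theta_k$. For $k_0\le k\le N+1$, we have $0\le y_k\le CD_j$, and $s_k=y_k-y_{k+1}$. By \eqref{rec} and $0<r_k\le1$, we have $u_k\le u_{k-1}+|q_k|$. For $p\in\{1,3\}$, convexity then gives $u_k^p-u_{k-1}^p\le pu_k^{p-1}|q_k|$. Summation by parts shows that
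\begin{align*}
\sum_{k=k_0}^Nu_k^{p+1}=\sum_{k=k_0}^Nu_k^p(y_k-y_{k+1})
&\le u_{k_0}^py_{k_0}+\sum_{k=k_0+1}^N(u_k^p-u_{k-1}^p)y_k\\
&\le CD_j\Big(u_{k_0}^p+\sum_{k=k_0+1}^Nu_k^{p-1}|q_k|\Big).
\end{align*}
For $p=1$, this is at most $CD_j\Lambda_j$. For $p=3$, the sum $S:=\sum_{k=k_0}^Nu_k^4$ satisfies $S\le Ca_jD_j^2+CD_j\sqrt{Sa_j\Lambda_j}$, so $S\le Ca_jD_j^2\Lambda_j$. The same argument applies to $(-s_k)^+$. Summing over the coordinates proves \eqref{short}.
\end{proof}

Let $P_k:=g_k^\top q_k$, so that $0\le P_k\le C\sqrt{\gamma_k}\|g_k\|$. The \emph{energy} is
\[
\cE_k:=f(\theta_k)+\tfrac12F_k^\top s_k+T_k+\beta_1P_k .
\]
The last term compensates for changes in the preconditioner. By \eqref{growth},
\begin{equation}\label{sand}
\tfrac12f(\theta_k)+T_k-\tfrac L4\|s_k\|^2\le\cE_k\le\tfrac32f(\theta_k)+T_k+P_k+\tfrac L4\|s_k\|^2 .
\end{equation}

\begin{lem}[Energy inequality]\label{lem:energy}
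There are random variables $X_j\ge0$ with $\E X_j\le C\tau_j\E[D_j^{3/2}\Lambda_j]$ such that, for all $k\le l$ in $\bar I_j$,
\[
\cE_l+a\sum_{i=k}^{l-1}T_i\le\cE_k+X_j .
\]
\end{lem}

\begin{proof}
\emph{One step.} Let $k\ge1$ and $t_k:=|q_k|+(1-r_k)|s_{k-1}|$, so that $|s_k-s_{k-1}|\le t_k$. Fix a coordinate and put $p_k:=g_kq_k\ge0$. Since $\alpha ag_k=\beta_1h_{k-1}s_{k-1}-h_ks_k$,
\begin{equation}\label{work}
\frac{g_k(s_k+s_{k-1})}2=\frac{\beta_1h_{k-1}s_{k-1}^2-h_ks_k^2}{2\alpha a}+\Gamma_k,\qquad\Gamma_k:=-\frac{h_k(1-r_k)}{2\alpha a}s_ks_{k-1}.
\end{equation}
From $-s_ks_{k-1}=q_ks_{k-1}-r_ks_{k-1}^2\le\min\{q_k^2/(4r_k),|q_ks_{k-1}|\}$, we obtain
\[
\Gamma_k\le(1-r_k)\min\Big\{\frac{p_k}{8r_k},\frac{|g_ks_{k-1}|}2\Big\}\le(1-r_k)\big(p_k+|s_{k-1}||g_k-g_{k-1}|\big).
\]
The last step uses the first entry if $r_k\ge1/8$, and the second entry together with Lemma \ref{lem:step} otherwise. Next, expanding $\alpha a\,h_{k-1}^{-1}(g_{k-1}-g_kh_{k-1}/h_k)^2\ge0$ gives
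\[
(1-h_{k-1}/h_k)p_k\le p_{k-1}-p_k+2q_k(g_k-g_{k-1}).
\]
Because $1-r_k=a+\beta_1(1-h_{k-1}/h_k)$, it follows that
\begin{equation}\label{Gam}
\Gamma_k\le\beta_1(p_{k-1}-p_k)+ap_k+2t_k|g_k-g_{k-1}| .
\end{equation}

We return to vectors. The error of the trapezoidal rule satisfies
\[
f(\theta_k)-f(\theta_{k-1})\le\tfrac12(F_k+F_{k-1})^\top s_{k-1}+\omega(\|s_{k-1}\|)\|s_{k-1}\|^2 .
\]
Indeed, for $\varphi(t):=f(\theta_{k-1}+ts_{k-1})$, it equals $\int_0^1(\frac12-t)(\varphi''(t)-\varphi''(0))\,dt$. Up to this error, the increment of $f(\theta_k)+\frac12F_k^\top s_k$ is therefore $\frac12(g_k-\zeta_k)^\top(s_k+s_{k-1})$. We combine this with \eqref{work}, \eqref{Gam}, and $\|g_k-g_{k-1}\|\le L\|s_{k-1}\|+\|\zeta_k\|+\|\zeta_{k-1}\|$ to get
\[
\cE_k-\cE_{k-1}+aT_{k-1}\le-\zeta_k^\top s_{k-1}+e_k,
\]
where
\[
e_k:=\omega(\|s_{k-1}\|)\|s_{k-1}\|^2+aP_k+C\|t_k\|\big(\|s_{k-1}\|+\|\zeta_k\|+\|\zeta_{k-1}\|\big).
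\]
The claimed inequality thus holds with
\[
X_j:=2\max_{l\in I_j}\Big|\sum_{k=jW+1}^l\zeta_k^\top s_{k-1}\Big|+\sum_{k\in I_j}e_k .
\]

\emph{Expectation of $X_j$.} By Doob's inequality and \eqref{short}, the maximum has expectation at most $C\sigma_b(\E[D_j\Lambda_j])^{1/2}$.

Subdividing a segment shows that $\omega(t)\le(1+t/\sqrt{a_j})\,\omega(\sqrt{a_j})$. By \eqref{short} and the Cauchy--Schwarz inequality, $\sum_{k\in\bar I_j}\|s_k\|^3\le C\sqrt{a_j}D_j^{3/2}\Lambda_j$. The first terms of the $e_k$ therefore sum to at most $C\omega(\sqrt{a_j})D_j^{3/2}\Lambda_j$.

Since $P_k\le C\sqrt{a_j}(D_j+\|\zeta_k\|)$, the second terms have expected sum at most $C(\sqrt{a_j}\,\E D_j+\sigma_b)$.

For the remaining terms, let $w_0:=1$ and $w_k:=\gamma_k+\|s_{k-1}\|^2$ for $k\ge1$. The weight $w_k$ is determined before $\zeta_k$ is drawn. Lemma \ref{lem:step} and \eqref{rec} give $w_k\le C$ and $w_k\le Cw_{k-1}$. Moreover, $\|t_k\|^2\le w_k(\|q_k\|^2/\gamma_k+\|1-r_k\|^2)$, so \eqref{logs} gives $\sum_{k\in I_j}\|t_k\|^2/w_k\le C\Lambda_j$. Consequently,
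\begin{align*}
\sum_{k\in I_j}\|t_k\|\|s_{k-1}\|&\le C\Big(\Lambda_j\sum_{k\in I_j}w_k\|s_{k-1}\|^2\Big)^{1/2}\le C\sqrt{a_j}D_j\Lambda_j,\\
\E\sum_{k\in I_j}\|t_k\|(\|\zeta_k\|+\|\zeta_{k-1}\|)&\le C(\E\Lambda_j)^{1/2}\Big(\E\sum_{k\in\bar I_j}w_k\|\zeta_k\|^2\Big)^{1/2}\le C\sigma_b\E[D_j\Lambda_j].
\end{align*}
The last inequality uses $\sum_{k\in\bar I_j}w_k\le CD_j\Lambda_j$. Adding these bounds and using $D_j,\Lambda_j\ge1$ completes the proof.
\end{proof}

\begin{lem}[Distant iterates]\label{lem:far}
There is a constant $C_*\ge1$ such that $\phi_k:=\|\theta_k\|^2\,\mathbf 1\{\|\theta_k\|\ge C_*/a\}$ satisfies $\sum_{k=0}^K\phi_k\le C\sum_{k=0}^K\|\zeta_k\|^2$ for all $K$.
\end{lem}

\begin{proof}
Let $\nu_k^2:=a\sum_{l\le k}\beta_2^{k-l}\|\zeta_l\|^2$ and $\varrho_k:=\sqrt{f(\theta_k)}$. By \eqref{growth}, $\sqrt f$ is Lipschitz, so $|\varrho_{k+1}-\varrho_k|\le C'$ for a constant $C'$. Since $\|F_l-F_k\|\le C|k-l|$,
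\[
\|m_k-(1-\beta_1^{k+1})F_k\|\le C(a^{-1}+\nu_k),\qquad\|h_k\|_\infty\le C(\|F_k\|+a^{-1}+\nu_k).
\]
Suppose that $\varrho_k\ge M\max\{a^{-1},\nu_k\}$, where $M$ is a sufficiently large constant. Then $k\ge W$, since $\varrho_k\le C+C'k$, and $\|F_k\|\ge c\varrho_k$ by \eqref{growth}. It follows that $\|m_k\|\ge\|F_k\|/4$ and $\|h_k\|_\infty\le C\|F_k\|$. Hence,
\[
f(\theta_{k+1})-f(\theta_k)\le F_k^\top s_k+C\le-\frac{\alpha\|m_k\|^2}{\|h_k\|_\infty}+C(a^{-1}+\nu_k)\le-c\varrho_k,
\]
so $\varrho_{k+1}\le\varrho_k-c'$ for a constant $c'\in(0,1]$.

Put $y_k:=(\varrho_k-M/a-C')^+$, so that $y_0=0$. We claim that
\[
y_{k+1}^3-y_k^3+c'y_k^2\,\mathbf 1\{y_k\ge1\}\le C\nu_k^2 .
\]
If $\varrho_k<M/a$, then $y_k=y_{k+1}=0$. If $\varrho_k\ge M\max\{a^{-1},\nu_k\}$, then $y_{k+1}\le(y_k-c')^+$ and the left-hand side is nonpositive. Otherwise, $1\le\varrho_k\le M\nu_k$, and the left-hand side is at most $C\varrho_k^2\le C\nu_k^2$. This proves the claim.

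For large $C_*$, \eqref{growth} gives $\phi_k\le Cy_k^2\mathbf 1\{y_k\ge1\}$. Now sum the claim over $k\le K$ and use $\sum_{k\le K}\nu_k^2\le\kappa\sum_{k\le K}\|\zeta_k\|^2$.
\end{proof}

Define
\[
Z_j:=a\sum_{k\in\bar I_j}(T_k+\phi_k+\|\zeta_k\|^2),\qquad G_j^2:=a\sum_{k\in\bar I_j}\|F_k\|^2,\qquad Q_j^2:=\max_{k\in\bar J_j}\|v_k\|_1 .
\]
With $\lambda:=e^{-1/\kappa}\ge\beta_2^W$, unrolling the recursion for $v_k$ gives
\begin{equation}\label{Q}
Q_j^2\le C\lambda^j+C\sum_{i\le j}\lambda^{j-i}(G_i^2+Z_i).
\end{equation}
The next lemma replaces the usual assumption of bounded iterates.

\begin{lem}[Stability]\label{lem:close}
There is a constant $C_0$ such that $Y_j:=(D_j^2-C_0)^+$ satisfies, for all $n\ge1$,
\[
\sum_{j<n}\E[X_j+Y_j+Z_j]\le C\,\Xi_n,\qquad\Xi_n:=1+\E\cE_0^++\sum_{j<n}\tau_j\ell_j^4 .
\]
\end{lem}

\begin{proof}
Chaining Lemma \ref{lem:energy} over the windows and using \eqref{sand} gives $a\sum_{k\le nW}T_k\le C+\cE_0+\sum_{j<n}X_j$. Together with Lemma \ref{lem:far} and $\sigma_b^2\le C\tau_j$, this yields
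\begin{equation}\label{Z}
\sum_{j<n}\E Z_j\le C\,\Xi_n+C\sum_{j<n}\E X_j .
\end{equation}

We next find a time of low energy in each window. For $k\in\bar I_j$,
\[
|V_k(0)|\le CD_j\sqrt{T_k+\phi_k}.
\]
If $\phi_k=0$, this follows from \eqref{kin} and $\|\theta_{k+1}\|^2\le CD_j/a$. Otherwise, it follows from $\|m_k\|\le CD_j$ and $\|\theta_{k+1}\|^2\le C\phi_k$.

Let $\chi_k:=W^{-1}\min\{k-jW,(j+1)W+1-k\}$. Then $a\sum_{k\in I_j}\chi_k\ge1/4$, and $|\chi_k-\beta_1\chi_{k+1}|\le2a$ on $\bar I_j$. Multiplying \eqref{virial} by $\chi_k$ and summing gives
\[
a\sum_{k\in I_j}\chi_kg_k^\top\theta_k\le2Z_j+\sum_{k\in\bar I_j}(\chi_k-\beta_1\chi_{k+1})V_k(0)\le2Z_j+CD_j\sqrt{Z_j}.
\]
Replacing $g_k$ by $F_k$ costs at most $CD_j\sqrt{Z_j}$. Assumption (A2) then bounds $a\sum_{k\in I_j}\chi_k\|\theta_k\|^2$ by $C(1+Z_j+D_j\sqrt{Z_j})$. Since $\cE_k\le C(1+\|\theta_k\|^2+T_k+\|\zeta_k\|^2)$, we conclude that
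\[
\min_{k\in I_j}\cE_k\le C(1+Z_j+D_j\sqrt{Z_j}).
\]

Let $A_j:=\max_{k\in\bar I_j}(\|\theta_k\|^2+T_k)$. By Lemma \ref{lem:energy}, \eqref{growth}, and \eqref{sand},
\[
A_0\le C(1+\cE_0^++X_0),\qquad A_{j+1}\le C(1+Z_j+D_j\sqrt{Z_j}+X_j+X_{j+1}).
\]
We combine these bounds with \eqref{Q}, $G_i^2\le C(1+A_i)$, and $D_i\sqrt{Z_i}\le\eta D_i^2+Z_i/\eta$. There is thus a constant $C''\ge1$ such that, for every $\eta\in(0,1]$,
\[
D_j^2\le C''+C''\lambda^j\cE_0^++C''\sum_{i\le j}\lambda^{j-i}\big(\eta D_i^2+Z_i/\eta+X_i\big).
\]
Take $C_0:=2C''$ and $\eta:=(1-\lambda)/(2C'')$. Substituting $D_i^2\le C_0+Y_i$ gives
\[
Y_j\le C''\lambda^j\cE_0^++C''\sum_{i\le j}\lambda^{j-i}\big(\eta Y_i+Z_i/\eta+X_i\big).
\]
After summation over $j<n$, the terms $Y_i$ on the right contribute at most $\frac12\sum_{j<n}Y_j$. Hence,
\begin{equation}\label{Y}
\sum_{j<n}Y_j\le C\cE_0^++C\sum_{j<n}(X_j+Z_j).
\end{equation}

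Finally, $D_j^{3/2}\Lambda_j\le C\ell_j(1+Y_j^{3/4})+CY_j^{7/8}$. Since $\tau_j\le C$, Lemma \ref{lem:energy} and Young's inequality give $\E X_j\le\eta'\E Y_j+C_{\eta'}\tau_j\ell_j^4$ for every $\eta'>0$. All of these expectations are finite. Choosing $\eta'$ small and using \eqref{Z} and \eqref{Y} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $n:=\lceil K/W\rceil\le1+aK$. If $m_{-1}=0$, then $T_0=-g_0^\top s_0/2$, so $\E\cE_0^+\le C$ and
\begin{equation}\label{Xi}
\ell^2\,\Xi_n\le CaKB .
\end{equation}
For any other admissible state, $\E\cE_0^+$ is finite, and its contribution to $\Xi_n/(aK)$ vanishes as $K\to\infty$. The argument below therefore also proves (iii).

Call $j$ \emph{good} if $D_j^2\le2C_0$. If $j$ is good, then \eqref{kin} gives $\|m_k\|\le C\sqrt a$ on $\bar I_j$. If $j$ is not good, then $D_j^2\le2Y_j$.

\emph{The VI measure.} For $k\in\bar I_j$, these facts and $\|m_k\|\le CD_j$ give $|V_k(\theta)|\le C(1+\|\theta\|)(\sqrt a+Y_j)$. Summing \eqref{virial} and applying Lemma \ref{lem:close}, we get
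\begin{align*}
aK\,\VI(K,\theta)&=\E\Big[a\sum_{k=1}^K\big(2T_k+V_k(\theta)\big)+\beta_1\big(V_K(\theta)-V_0(\theta)\big)\Big]\\
&\le C(1+\|\theta\|)\,\Xi_n .
\end{align*}
The bound on $\VI$ follows from \eqref{Xi}.

\emph{The gradient norm.} We have $aK\,\GN(K)\le\sum_{j<n}\E G_j^2$. Since $G_j^2\le CD_j^2$, the windows that have $j\le1$ or are not good contribute at most $C+C\sum_{j<n}Y_j$ to $\sum_{j<n}G_j^2$.

Now let $j\ge2$ be good, so that $\Lambda_j\le C\ell$ and $\|F_k\|\le C$ on $\bar I_j$. Put $\Delta_k:=F_k-F_{k-1}$ and $S_j:=\sum_{k\in I_j}\|\Delta_k\|^2$. We sum the relations
\[
\|F_k\|^2\le2g_k^\top F_k+\|\zeta_k\|^2,\qquad a\,g_k^\top F_k=m_k^\top F_k-\beta_1m_{k-1}^\top F_{k-1}-\beta_1m_{k-1}^\top\Delta_k
\]
over $I_j$. We have $|m_k^\top F_k|\le C\sqrt a$, and \eqref{kin} gives $\sum_{k\in\bar I_j}\|m_k\|^2\le CZ_j(Q_j+\delta)$. Hence,
\[
G_j^2\le C\Big(\sqrt a+Z_j+\sqrt{Z_j(Q_j+\delta)S_j}\Big).
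\]
Since $h_k\ge\delta/2$ on $\bar I_j$, we also have $\delta S_j\le L^2\delta\sum_{k\in\bar I_j}\|s_k\|^2\le CZ_j$. Therefore,
\begin{equation}\label{G}
G_j^2\le C\big(\sqrt a+Z_j+\sqrt{Z_jQ_jS_j}\big).
\end{equation}
Summing \eqref{Q} gives
\begin{equation}\label{Qsum}
\sum_{j<n}Q_j^2\le C+C\sum_{j<n}(G_j^2+Z_j).
\end{equation}

(i) By \eqref{short}, $S_j\le C\ell$. Young's inequality gives $\sqrt{Z_jQ_jS_j}\le\eta Q_j^2+C_\eta(\ell Z_j)^{2/3}$. For a small constant $\eta$, we can absorb the terms $\eta Q_j^2$ by \eqref{Qsum}. Lemma \ref{lem:close} and Jensen's inequality then give
\[
\sum_{j<n}\E G_j^2\le C\,\Xi_n+Cn^{1/3}(\ell\,\Xi_n)^{2/3}.
\]
Divide by $aK$, and use \eqref{Xi} and $n/(aK)\le1+B$.

(ii) Under (A3), Taylor expansion at $\theta_k$ and \eqref{rec} give
\[
\|\Delta_{k+1}-\Delta_k\|\le C\big(\|q_k\|+\|1-r_k\|_1\|s_{k-1}\|+\|s_k\|^2+\|s_{k-1}\|^2\big).
\]
By \eqref{short}, $\bar s:=\max_{k\in\bar I_j}\|s_k\|\le C(a\ell)^{1/4}$. We sum $S_j=\sum_{k\in I_j}\Delta_k^\top(F_k-F_{k-1})$ by parts and use \eqref{logs}--\eqref{kick}:
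\[
S_j\le C\bar s+\sum_{k=jW+1}^{(j+1)W-1}\|F_k\|\,\|\Delta_{k+1}-\Delta_k\|\le C\ell\bar s+C\frac{G_j}{\sqrt a}\sqrt{a\ell}\le C\ell^2(a^{1/4}+G_j).
\]
Thus, $\sqrt{Z_jQ_jS_j}\le\eta(Q_j^2+G_j^2+\sqrt a)+C_\eta\ell^2Z_j$. Insert this into \eqref{G}, sum over $j$, and absorb as before. The result is $\sum_{j<n}\E G_j^2\le C\ell^2\,\Xi_n$. Now \eqref{Xi} and $\omega(\sqrt a)\le L\sqrt a$ prove (ii).\qed

\subsection{Proof of Theorem \ref{thm:local}}
Normalize $\min f=0$. Choose $r>\|\theta_0\|+1$ such that $f(\theta)>3f(\theta_0)+2$ for $\|\theta\|\ge r-1$. Let $\chi\colon\R^d\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the ball of radius $r+1$. Put
\[
\tilde f:=\chi f+(1-\chi)\|\cdot\|^2 .
\]
Use the given oracle when $\|\theta\|\le r$ and the exact gradient of $\tilde f$ elsewhere. This problem satisfies (C1), (A1), and (A2), and the modulus $\tilde\omega$ of $\nabla^2\tilde f$ has $\tilde\omega(0+)=0$. The original and modified runs coincide until they leave the ball of radius $r$. We analyze the modified run.

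Here, $z_k=1$ and $\|s_0\|=\|q_0\|\le C\sqrt a$. Hence, \eqref{gam}, \eqref{logs}, and \eqref{start} hold with $(a_j,\ell_j)=(a,\ell)$ for \emph{all} $j\ge0$, and so do the subsequent estimates. Let $\tau$ be the common value of the $\tau_j$, so that $\ell^6\tau\le C\tau_*$. Let $n:=\lceil n_0\ell^2\rceil$, where $n_0\ge1\ge\tau_*$. Then $\Xi_n\le C+n\tau\ell^4$, and the proof of Theorem \ref{thm:main}(i) gives
\[
\GN(nW)\le C(n_0^{-1}+\tau_*)^{2/3}.
\]
Fix $n_0$ large and take $\tau_*$ small. By Markov's inequality, the average squared gradient norm exceeds $\epsilon$ with probability at most $\epsilon/2$.

Next, Lemma \ref{lem:close} gives $\sum_{j<n}\E D_j^2\le Cn$. By Lemma \ref{lem:energy}, \eqref{short}, and $T_0+P_0\le C\sqrt a\|g_0\|$,
\[
\E\Big[\sum_{j<n}X_j+T_0+P_0+(1+L)\max_{k\le nW}\|s_k\|^2\Big]\le Cn\tau\ell\le Cn_0\tau_* .
\]
After decreasing $\tau_*$, the bracket is at most $1$ with probability at least $1-\epsilon/2$. On that event, Lemma \ref{lem:energy} and \eqref{sand} give $\tilde f(\theta_k)\le3f(\theta_0)+2$ and $\|s_k\|\le1$ for all $k\le nW$. The iterates can neither enter nor jump over the shell $r-1\le\|\theta\|\le r$, so the two runs coincide.\qed

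\subsection{Proof of Theorem \ref{thm:sharp}}
In this subsection, constants depend only on $\alpha$ and $\kappa$, and $a$ is sufficiently small. We prescribe periodic gradients, compute the resulting orbit, and then construct $f$.

\emph{Response to a sinusoid.} Let $A\ge\delta$, and let $\vartheta=\pi/p\le1$, where $p$ is an integer and $a/\vartheta$ is small. For $k\in\mathbb Z$, set
\[
g_k:=A\cos(\vartheta k-\varphi),\qquad m_k:=a\sum_{i\ge0}\beta_1^ig_{k-i},\qquad v_k:=(1-\beta_2)\sum_{i\ge0}\beta_2^ig_{k-i}^2 .
\]
These sequences satisfy the moment recursions and $m_k^2\le\kappa v_k\le\kappa A^2$. The steps $s_k:=-\alpha m_k/(\sqrt{v_k}+\delta)$ satisfy $s_{k+p}=-s_k$. Thus, $x_k:=-\frac12\sum_{i=0}^{p-1}s_{k+i}$ satisfies $x_{k+1}-x_k=s_k$ and $x_{k+p}=-x_k$. Summing the geometric series gives
\[
m_k=\frac{aA}{2\sin(\vartheta/2)}\Big(\sin\big(\vartheta(k+\tfrac12)-\varphi\big)+O(a/\vartheta)\Big),\qquad v_k=\frac{A^2}2\big(1+O(a/\vartheta)\big).
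\]
Put
\[
H:=\frac{4\sin^2(\vartheta/2)\,(A/\sqrt2+\delta)}{\alpha a}\asymp\frac{A\vartheta^2}{a},\qquad e_k:=g_k-Hx_k .
\]
Since $g_{k+1}-g_k=-2A\sin(\vartheta/2)\sin(\vartheta(k+\frac12)-\varphi)$, we get $Hs_k=g_{k+1}-g_k+O(Aa)$. Together with $e_{k+p}=-e_k$, this gives
\begin{equation}\label{resid}
|e_{k+1}-e_k|\le CAa,\qquad|e_k|\le CAa/\vartheta .
\end{equation}

\emph{A circular orbit.} Let $p_1\asymp a^{-1/2}$ be a power of two. Use two coordinates with $\vartheta=\pi/p_1$, a common amplitude $A_1\ge\delta$, and phases $0$ and $\pi/2$. Denote their positions by $y_k\in\R^2$ and their common value of $H$ by $H_1\asymp A_1$. By \eqref{resid}, $y_k$ differs from $(A_1/H_1)(\cos\vartheta k,\sin\vartheta k)$ by a periodic sequence of size $O(\sqrt a)$ with increments $O(a)$. Hence,
\begin{equation}\label{sep}
\|y_k\|\le C,\qquad\|y_k-y_l\|\ge c\sqrt a\,|k-l|\quad\text{for }|k-l|\le p_1 .
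\end{equation}

\emph{Interpolation.} Suppose that $(\theta_k,g_k)$ is $2p_1$-periodic and that the first two coordinates of $\theta_k$ are $y_k$. Fix a smooth function $\chi$ that is supported in the unit ball and equals $1$ near $0$. Given a smooth $f_0$, define
\[
f(\theta):=f_0(\theta)+\sum_{k=0}^{2p_1-1}\big(g_k-\nabla f_0(\theta_k)\big)^\top(\theta-\theta_k)\,\chi\Big(\frac{\theta-\theta_k}{c'\sqrt a}\Big).
\]
By \eqref{sep}, the summands have disjoint supports if $c'$ is small. Then $\nabla f(\theta_k)=g_k$ for all $k$, so $(\theta_k)$ is an orbit of uncorrected Adam on $f$. Moreover,
\begin{equation}\label{bump}
\|\nabla^i(f-f_0)\|_\infty\le Ca^{(1-i)/2}\max_k\|g_k-\nabla f_0(\theta_k)\|\qquad(i=1,2,3).
\end{equation}

(ii) Take $A_1=1$, $\theta_k=y_k$, and $f_0(y)=H_1\|y\|^2/2$. By \eqref{resid}, the maximum in \eqref{bump} is $O(\sqrt a)$. Thus, $f-f_0$ has uniformly bounded gradient and Hessian, and (A1) and (A2) hold with uniform constants. Finally, $\|g_k\|=1$ for all $k$.

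(i) Take $A_1=a$. Add a third coordinate $x_k$ with amplitude $a^{1/4}$ and frequency $\pi/p_2$, where $p_2\asymp a^{-3/8}$ is a power of two dividing $p_1$. Its value of $H$ is $H_2\asymp1$. By \eqref{resid} and \eqref{sep}, its residuals and positions satisfy
\[
|e_k|\le Ca^{7/8},\qquad|e_k-e_l|\le Ca^{3/4}\|y_k-y_l\|,\qquad|x_k|\le Ca^{1/4}.
\]
Extend the map $y_k\mapsto e_k$ to $\R^2$ with the same Lipschitz constant and supremum, and mollify it at scale $a^{1/4}$. This gives a smooth function $\psi$ with
\[
|\psi|\le Ca^{7/8},\qquad|\psi(y_k)-e_k|\le Ca,\qquad\|\nabla^i\psi\|_\infty\le Ca^{(4-i)/4}\quad(i=1,2,3).
\]
Let $w$ be a smooth function, independent of $a$, that vanishes on an open ball containing all the $y_k$ and equals $\|y\|^2$ outside a larger ball. Set $\theta_k:=(y_k,x_k)$ and
\[
f_0(y,x):=w(y)+\tfrac12H_2x^2+\psi(y)\sin x .
\]
At $\theta_k$, we have $\nabla_yf_0=O(a)$ and $\partial_xf_0=H_2x_k+e_k+O(a)$. The maximum in \eqref{bump} is therefore $O(a)$. Hence, $f$ has uniformly bounded second and third derivatives and satisfies (A2) with uniform constants.

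The third coordinate of $g_k$ has mean square $\sqrt a/2$ over a period, which gives the bound on $\GN$. The mean of $g_k$ over a period is zero, so $\lim_K\VI(K,\theta)$ is the mean of $g_k^\top\theta_k$. This mean is $\sqrt a/(2H_2)+O(a)\ge c\sqrt a$.\qed

\subsection{Proof of Theorem \ref{thm:batch}}
(i) Make each term in Theorem \ref{thm:main}(ii) at most $\epsilon/3$. A minimizer exists because $K(b)b\ge b$.

(ii) We first show that, for every $b$,
\begin{equation}\label{mlow}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E\|m_k\|\ge c\sqrt a\,\sigma_b .
\end{equation}
Let $\mathsf S_k:=(\theta_{k+1},m_k,v_k)\in\R^{3d}$.

\emph{The state $\mathsf S_2$ has a density.} The triple $(g_0,g_1,g_2)$ has a density. In each coordinate, $\mathsf S_2$ is obtained by a volume-preserving shear from
\[
\Phi(g_0,g_1,g_2):=(s_0+s_1,m_2,v_2).
\]
The map $\Phi$ is continuous on $\R^3$ and real analytic where $g_0\ne0$. Suppose that its Jacobian determinant vanished identically there. The gradients of $m_2$ and $v_2$ are independent on the ellipse $\{m_2=0,\,v_2=1\}$, so $s_0+s_1$ would be constant on this ellipse. Being odd, it would be zero. However, $s_0=0$ and $s_1\ne0$ at the two points of the ellipse with $g_0=0$, a contradiction.

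By the symmetry $g\mapsto-g$, the determinant is not identically zero on either half-space. It is therefore nonzero almost everywhere, and $\mathsf S_2$ has a density.

\emph{Entropy balance.} Choose a bounded set of probability at least $1/2$ on which this density is bounded, and condition on $\mathsf S_2$ lying in it. The conditioning does not affect the noises $\zeta_k$ for $k\ge3$, and it costs at most a factor of $2$ in \eqref{mlow}.

For fixed $\zeta_k$, the map $\mathsf S_{k-1}\mapsto\mathsf S_k$ scales $m$ by $\beta_1$ and $v$ by $\beta_2$, shifts them by functions of $\theta$, and then shifts $\theta$ by a function of $(m,v)$. It is injective and multiplies volume by $(\beta_1\beta_2)^d$. Each $\mathsf S_k$ thus has a bounded density, and its second moment grows at most polynomially in $k$. Its differential entropy $\mathsf H(\mathsf S_k)$ is therefore finite and bounded above by $O(\log k)$. The mutual information between $\zeta_k$ and $\mathsf S_k$ is
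\[
\mathsf I_k=\mathsf H(\mathsf S_k)-\mathsf H(\mathsf S_k\mid\zeta_k)=\mathsf H(\mathsf S_k)-\mathsf H(\mathsf S_{k-1})+d\log\frac1{\beta_1\beta_2}.
\]
Consequently, $\limsup_KK^{-1}\sum_{k=3}^K\mathsf I_k\le4da$.

Let $\bar\sigma:=\sigma_b/\sqrt d$ and, for $t>0$, let $\psi(x):=\max\{-1,\min\{1,x/t\}\}$. The first coordinate $m_{k,1}$ equals $a\zeta_{k,1}$ plus a variable independent of $\zeta_k$. Hence,
\[
\frac{a\bar\sigma^2}{t}\,\mathbb P(|m_{k,1}|<t)=\E[\zeta_{k,1}\psi(m_{k,1})]\le\bar\sigma\sqrt{2\mathsf I_k}.
\]
The equality is Gaussian integration by parts. The inequality is the argument of \cite[Lemma 1]{xu}. Under the product of the marginal laws, $\E\exp(u\zeta_{k,1}\psi(m_{k,1}))\le\exp(u^2\bar\sigma^2/2)$. The Donsker--Varadhan formula then gives $u\,\E[\zeta_{k,1}\psi(m_{k,1})]\le\mathsf I_k+u^2\bar\sigma^2/2$ under the joint law, and we optimize over $u>0$.

For $t:=\bar\sigma\sqrt{a/(32d)}$, the time average of $\mathbb P(|m_{k,1}|<t)$ has limit superior at most $1/2$. This proves \eqref{mlow}.

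\emph{Conclusion.} We return to the unconditioned law. Suppose that $K(b)<\infty$, and write $\langle x_k\rangle:=\limsup_KK^{-1}\sum_{k=1}^K\E x_k$. Then $\langle\|F_k\|^2\rangle\le\epsilon$. It follows that $\langle\|m_k\|^2\rangle$ and $\langle\|v_k\|_1\rangle$ are at most $\epsilon+\sigma_b^2$. Since $\delta\le\sqrt\epsilon$, we also have $\langle\|h_k\|_\infty\rangle\le C(\epsilon+\sigma_b^2)^{1/2}$.

Strong convexity gives $\|\theta_k-\theta^\star\|\le\|F_k\|/\mu$. The sequence $(\E\|F_k\|^2)^{1/2}$ has bounded increments, and the sum of its first $K$ squares is $O(K)$, so it is $O(k^{1/3})$. Thus, $\E|V_K(\theta^\star)|=O(K^{2/3})$. Averaging \eqref{virial} with $\theta=\theta^\star$ now gives $\langle T_k\rangle\le C\sqrt\epsilon\,(\epsilon+\sigma_b^2)^{1/2}$. By \eqref{mlow}, \eqref{kin}, and the Cauchy--Schwarz inequality,
\[
\sigma_b^2\le C\langle T_k\rangle\langle\|h_k\|_\infty\rangle\le C\sqrt\epsilon\,(\epsilon+\sigma_b^2).
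\]
For $\epsilon\le c$, this implies $\sigma^2/b\le C\epsilon^{3/2}$, as required.

(iii) For SGD with $\alpha<1/L$, the descent lemma gives
\[
\E f(\theta_{k+1})\le\E f(\theta_k)-\frac\alpha2\E\|F_k\|^2+\frac\alpha2\sigma_b^2 .
\]
Hence, $\GN(K)\le2f(\theta_0)/(\alpha K)+2\sigma_b^2$. Taking $b=\lceil4\sigma^2/\epsilon\rceil$ shows that $\min_bK(b)b=O(\epsilon^{-2})$. On the other hand, for every $b$,
\[
\epsilon K(b)\ge\E\|F_1\|^2\ge\mu^2\|\E\theta_1-\theta^\star\|^2\ge\mu^2(1-\alpha L)^2\|\theta_0-\theta^\star\|^2>0 .
\]
Therefore, $b^\star_{\rm S}=O(\epsilon^{-1})$.\qed

\end{document}
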